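# What constant step-sizes can achieve in smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast first-order methods with constant coefficients can minimize convex functions with $L$-Lipschitz gradient. The methods compute one gradient per iteration and may have arbitrary memory. Let $R$ be the initial distance to a minimizer. We show that no such method guarantees an error below $\gamma LR^2/k$ at all large iterations $k$ if $\gamma<1/8$, so gradient descent is optimal down to the constant. In contrast, we construct a single constant-coefficient recursion whose best iterate converges at the rate $k^{-2+o(1)}$. Finally, we find the exact optimal asymptotic constant for momentum methods whose parameters repeat with any given period.

## 1 Introduction

On convex problems with Lipschitz-continuous gradient, gradient descent has error $\mathcal O(1/k)$ after $k$ steps. Nesterov's method [2] improves this to the optimal order $\mathcal O(1/k^2)$ [1], using a momentum parameter that changes at every step. Polyak's Heavy-ball method [4], on the other hand, keeps its parameters fixed. So do many practical implementations of momentum, and so do the methods in the standard control-theoretic model of optimization [6].

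Ghadimi, Feyzmahdavian and Johansson [5] analyzed the Heavy-ball method and Nesterov's method with fixed parameters on this class. They proved $\mathcal O(1/k)$ bounds for the Cesàro averages, and left open whether momentum outperforms gradient descent. Arjevani and Shamir [7] then showed that the exponent cannot be improved for the iterates of a stationary method that stores a fixed number of points. Their argument gives no constant, so it leaves room for an arbitrarily large speed-up, and it does not concern the best iterate.

More is known in related settings. On strongly convex functions the Heavy-ball method does not accelerate [12], and its exact worst-case behavior is studied in [14]. When optimally tuned it is nevertheless asymptotically four times faster than gradient descent [13]. Lower bounds for time-varying Heavy-ball schedules appear in [15]. Stationary methods with infinite memory can improve the exponent on quadratics with power-law spectra [16], and periodic step-sizes can improve the constant of gradient descent [17].

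Here we settle the question for the whole family of constant-coefficient methods on general smooth convex functions. The answer depends on which iterates are required to be accurate.

1. If a guarantee must hold at every large $k$, the optimal asymptotic error is exactly $LR^2/(8k)$. Gradient descent approaches it, and neither memory nor negative coefficients improve on it (Theorem 1).
2. If the best iterate so far may be returned, constant coefficients accelerate. One recursion, chosen without knowledge of the horizon, has error $LR^2k^{-2+o(1)}$ (Theorem 2).
3. For momentum methods of period $p$ with averaged output, the optimal asymptotic error is $pLR^2/(4\Omega_pk)$ for an explicit sequence $\Omega_p\sim p^2/2$. This holds even if the parameters are tuned to the horizon (Theorems 3 and 4).

Section 2 defines the methods. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes.

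### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for projection onto a closed convex set $K$, and $t_+=\max\{t,0\}$. The generating function of a sequence $\{u_k\}_{k\ge0}$ is $\hat u(z)=\sum_ku_kz^k$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Background

The class $\mathcal F_L^{1,1}$ consists of the convex functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. We assume that $f$ has a minimizer $x^\star$, and put $f^\star=f(x^\star)$ and $R=\|x_0-x^\star\|$. We study methods with query points $x_k$ and outputs $y_k$ given by

$$x_k=x_0-\frac1L\sum_{j<k}h_{k,j}\,g_j,\qquad y_k=x_0-\frac1L\sum_{j<k}c_{k,j}\,g_j,\qquad g_j=\nabla f(x_j),\tag{1}$$

where the coefficients are real numbers independent of $f$.

**Definition 1.** The method (1) has *period $p$* if $h_{k+p,j+p}=h_{k,j}$ and $c_{k+p,j+p}=c_{k,j}$. It has *constant coefficients* if it has period one, and we then write $h_{k-j}$ and $c_{k-j}$. It is a *momentum method* if $0\le h_{k,j}\le h_{k+1,j}$ and $0\le c_{k,j}\le c_{k+1,j}$.

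Constant coefficients cover every linear time-invariant recursion that has scalar gains, uses one gradient per step and starts at rest. For example, the Heavy-ball method

$$x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0,$$

has $h_k=c_k=\alpha L(1+\beta+\dots+\beta^{k-1})$. Gradient descent, the Heavy-ball method and Nesterov's method are momentum methods under any nonnegative parameter schedules.

The worst-case error after $k$ steps is

$$W_k=\sup\frac{f(y_k)-f^\star}{LR^2},$$

taken over all dimensions, all $f\in\mathcal F_L^{1,1}$ and all $x_0\ne x^\star$. It is finite because $\|g_j\|\le L\|x_j-x^\star\|$. For gradient descent with step-size $h/L$, where $0<h<2$,

$$W_k=\max\Big\{\frac1{4kh+2},\ \frac{(1-h)^{2k}}2\Big\}.\tag{2}$$

This was conjectured by Drori and Teboulle [8] and proved by Kim [9, Theorem 1.3 and Proposition 1.4].

By scaling we take $L=1$ in the proofs, unless stated otherwise. We use two standard constructions. First, for a compact convex set $K$ containing the origin, the Moreau envelope

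$$f_K(x)=\max_{g\in K}\Big\{\langle g,x\rangle-\tfrac12\|g\|^2\Big\}\tag{3}$$

belongs to $\mathcal F_1^{1,1}$, has gradient $\Pi_K(x)$, and attains its minimum value $0$ at the origin. The numerical example in [5] takes $K$ to be a ball. Our lower bounds use very asymmetric sets.

Second, put $x^+=x-\nabla f(x)$ and

$$\varphi(y)=\sup_x\Big\{f(x)-\tfrac12\|\nabla f(x)\|^2+\langle\nabla f(x),y-x^+\rangle\Big\}.$$

This function is convex. The inequality [3, Theorem 2.1.5]

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|^2\tag{4}$$

shows, for $L\le1$, that the supremum defining $\varphi(x^+)$ is attained at $x$. Hence

$$\varphi(x^+)=f(x)-\tfrac12\|\nabla f(x)\|^2\ge f(x^+),\qquad \nabla f(x)\in\partial\varphi(x^+),\qquad \min\varphi=\varphi(x^\star)=f^\star.\tag{5}$$

## 3 Optimality of gradient descent for the class $\mathcal F_L^{1,1}$

We begin with guarantees that hold at all large iterations. No assumption is made on signs, memory or stability.

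**Theorem 1.** *Every method with constant coefficients satisfies*

$$\limsup_{k\to\infty}\,kW_k\ge\frac18,$$

*even if only functions of one variable are considered. The constant $1/8$ is best possible.*

*Proof.* The last claim follows from (2) by letting $h\uparrow2$. For the first, suppose that $kW_k\le\gamma$ for all large $k$, where $0<\gamma<1/8$. We run the method on functions $f_K$ with $K$ an interval and $x_0=\pm1$. By (3),

$$gy_k-g^2/2\le W_k\qquad\text{for all }g\in K.\tag{6}$$

With $c_k=0$ for $k\le0$, we also have the formal identity

$$\hat c(z)\hat g(z)=\frac{x_0}{1-z}-\hat y(z).\tag{7}$$

*Step 1: the generating function.* Take $K=[-\eta,\eta]$ and $x_0=1$. Then $|g_k|\le\eta$ and $|y_k|\le W_k/\eta+\eta/2$, so $\hat g$ and $\hat y$ are analytic in the unit disc. For each fixed $k$ we have $g_k=\eta$ when $\eta$ is small. Thus $\hat g/\eta\to1/(1-z)$ locally uniformly as $\eta\to0$, and $\hat g$ has no zeros in any given smaller disc when $\eta$ is small. By (7), $\hat c$ converges in the unit disc.

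Now take $z=e^{-s}$ and $\eta=s^{3/4}$, and let $s\downarrow0$. Then $\hat y(z)=\mathcal O(s^{-3/4}\ln(1/s))$, and (7) gives

$$|\hat c(e^{-s})|\ge(1-o(1))s^{-3/4}.$$

Next take $K=[0,1]$ and $x_0=1$. Denote the gradients of this run by $v_k\in[0,1]$, and put $q_k=1-y_k$. Then $v_0=1$, and (6) and (7) give

$$\liminf_kq_k\ge1,\qquad \hat c\,\hat v=\hat q.\tag{8}$$

Hence $\hat c(e^{-s})>0$ for small $s$. Define the Post–Widder means

$$M_i(s)=\frac{s^{i+1}}{i!}\sum_kk^ic_ke^{-sk},\qquad i\ge0.$$

We have shown that $M_0(s)/\sqrt s\to+\infty$. Differentiation also gives $sM_0'=M_0-M_1$.

*Step 2: an averaged inequality.* Fix an integer $m\ge1$ and a number $t>0$. Take $K=[-\eta,1]$ with $\eta=ts$, and put $u_j=g_j+\eta\ge0$. Then

$$-y_k=-x_0+\sum_jc_{k-j}u_j-\eta\sum_jc_{k-j}.$$

Let $\pi_k=s^{m+1}k^me^{-sk}/m!$. The binomial theorem gives

$$\sum_k\pi_kc_{k-j}=e^{-sj}\sum_{i=0}^mM_i\frac{(sj)^{m-i}}{(m-i)!}.$$

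For every $i$ we have $s\sum_je^{-sj}(sj)^i/i!\to1$. In particular, $\sum_k\pi_k\to1$ and $\sum_k\pi_kW_k\le(\gamma/m+o(1))s$.

Multiply (6), with $g=-\eta$, by $\pi_k/s$ and sum over $k$. All series converge absolutely by Step 1. Whenever $M_0,\dots,M_m\ge0$, we obtain

$$t(M_mU-x_0)-(1+o(1))\,t^2\sum_{i=0}^mM_i\le\frac\gamma m+o(1),\tag{9}$$

where $U=\hat u(e^{-s})\ge0$. When $x_0=1$ we have $U\ge u_0\ge1$.

*Step 3: boundedness.* Call $s$ *regular* if $M_1(s)\ge M_0(s)/2$. Since

$$(M_0/\sqrt s)'=s^{-3/2}(M_0/2-M_1)$$

and $M_0/\sqrt s\to\infty$, there are arbitrarily small regular $s$. For all sufficiently small regular $s$ and $t\in\{1/8,1\}$, inequality (9) with $m=1$ gives

$$t(M_1U-x_0)-4t^2M_1\le\tfrac14.$$

The choice $x_0=-1$, $t=1$ yields $M_1\ge3/16$. The choice $x_0=1$, $t=1/8$ yields $M_1(U-\tfrac12)\le3$. Consequently $M_0\le2M_1\le12$, and $U\le17$ in the second run.

If $s$ is small and not regular, then $M_0'(s)>0$. So near zero $M_0$ is increasing wherever it exceeds $12$, and it is therefore bounded as $s\downarrow0$. Moreover, each $u_j$ in the second run tends to $v_j$ as $s\to0$. Fatou's lemma along regular $s$ gives

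$$1\le I:=\sum_jv_j\le17.$$

*Step 4: positivity.* Let $V(s)=\hat v(e^{-s})$. By dominated convergence, $V\to I$ and $s^iV^{(i)}\to0$ for $i\ge1$. Hence also $s^i(1/V)^{(i)}\to0$ for $i\ge1$.

Define $Q_i$ like $M_i$, with $q$ in place of $c$. Then $Q_0=M_0V$ is bounded. All but finitely many $q_k$ are positive, so $Q_i(s)\le2^{i+1}Q_0(s/2)+o(1)$. Thus every $Q_i$ is bounded, and $\liminf Q_i\ge1$ by (8). Leibniz's rule applied to $\hat c(e^{-s})=\hat q(e^{-s})/V(s)$ gives

$$M_i=Q_i/I+o(1).$$

Every $M_i$ is therefore bounded above and bounded away from zero for small $s$.

*Step 5: the contradiction.* Choose a sequence $s\to0$ along which $M_i\to\mu_i>0$ for every $i$, and put $\sigma_m=\mu_0+\dots+\mu_m$. Pass to the limit in (9) for both starting points and maximize over $t$. This gives

$$\frac\gamma m\ge\frac{\max\{1,(\mu_m-1)_+^2\}}{4\sigma_m},\qquad m\ge1.$$

The numerator is at least $1$, so $\sigma_m\ge m/(4\gamma)$. It is also at least $\mu_m/2$, so $\sigma_m-\sigma_{m-1}\le8\gamma\sigma_m/m$. Therefore

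$$\sigma_m\le\sigma_0\prod_{l=1}^m(1-8\gamma/l)^{-1}=\mathcal O(m^{8\gamma}).$$

Since $8\gamma<1$, the two bounds are incompatible. ∎

The mechanism is easiest to see when $c_k$ tends to a limit $c$. On a gentle slope, the method behaves like gradient descent with step-size $c$, and its error is about $1/(4ck)$. But a steep first gradient receives the same weight $c$, and can throw the output a distance $c-1$ past the minimizer. A gentle slope on that side then leaves an error of about $(c-1)^2/(4ck)$. The two effects balance at $c=2$. For the transient growth of accelerated methods under strong convexity, see [20].

## 4 Global analysis of an accelerated constant-coefficient method

Theorem 1 says that some iterates are slow. We now show that the others can be almost as accurate as Nesterov's. In this section $y_k=x_k$, so a method is specified by the power series

$$A(z)=1+\sum_{k\ge1}h_kz^k.$$

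The first lemma gives a condition under which the iterates converge quickly to the minimizer of a regularized problem. Regularization is a classical way to exploit linear convergence. The proof uses a Zames–Falb multiplier [18], in the exponentially weighted form of [6].

**Lemma 1.** *Let $A$ be analytic near the disc $|z|\le r$, where $r>1$, and let $\lambda=A(1)\ge2$. Suppose that on this disc*

$$|A(z)|\le\Lambda,\qquad \operatorname{Re}\big[(1-z/r^2)A(z)\big]\ge\sigma>0.$$

*Then*

$$W_k\le\frac1{\lambda-1}+\Big(\frac{10\Lambda^2}{\sigma(r-1)}\Big)^2r^{-2k}.$$

*Proof.* Let $\xi$ minimize $f(x)+\|x-x_0\|^2/(2(\lambda-1))$, and put $g=\nabla f(\xi)$. Then $\xi=x_0-(\lambda-1)g$, so $\xi^+=x_0-\lambda g$. Comparison with $x^\star$ gives $f(\xi)-f^\star\le R^2/(2(\lambda-1))$ and $\|\xi-x_0\|\le R$. In particular $\|g\|\le R$.

Put $d_k=g_k-g$ and $v_k=x_k^+-\xi^+$, with $v_{-1}=0$. By (1),

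$$\hat v=\hat e-A\hat d,\qquad\text{where}\quad \hat e(z)=\frac{\lambda-A(z)}{1-z}\,g.\tag{10}$$

By (5), the convex function $\psi(v)=\varphi(\xi^++v)-\varphi(\xi^+)-\langle g,v\rangle$ is nonnegative, vanishes at zero, and has the subgradient $d_k$ at $v_k$. Hence

$$\langle d_k,v_k-r^{-2}v_{k-1}\rangle\ge\psi(v_k)-\psi(r^{-2}v_{k-1})\ge\psi(v_k)-r^{-2}\psi(v_{k-1}).$$

Multiplying by $r^{2k}$ and summing gives, for every $T$,

$$\sum_{k\le T}r^{2k}\langle d_k,v_k-r^{-2}v_{k-1}\rangle\ge0.\tag{11}$$

Write $\|u\|_r^2=\sum_kr^{2k}\|u_k\|^2$, and substitute (10) into (11). The part that is quadratic in $d$ is a Toeplitz form with symbol $(1-z/r^2)A(z)$ on $|z|=r$. By Parseval's identity this form is at least $\sigma\sum_{k\le T}r^{2k}\|d_k\|^2$. Applying the Cauchy–Schwarz inequality to the remaining part and letting $T\to\infty$, we get

$$\|d\|_r\le2\|e\|_r/\sigma.$$

Parseval's identity also gives $\|e\|_r\le2\Lambda R/(r-1)$. Since $x_k-\xi=v_k+d_k$ and $\sigma\le1\le\Lambda$,

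$$r^k\|x_k-\xi\|\le\|e\|_r+(\Lambda+1)\|d\|_r\le\frac{10\Lambda^2R}{\sigma(r-1)}.$$

Finally, smoothness and $\|g\|^2\le2(f(\xi)-f^\star)$ imply

$$f(x_k)-f^\star\le2(f(\xi)-f^\star)+\|x_k-\xi\|^2,$$

which proves the claim. ∎

We need one power series that agrees, to higher and higher order, with series satisfying Lemma 1 for growing $\lambda$. Let $J=1200$, and define

$$a_j=e^{-j^2},\qquad b_j=\frac{a_{j-1}}{j^9},\qquad N_j=\Big\lceil\frac{j^3}{a_j}\Big\rceil,\qquad G_j(z)=\Big(\frac{1-z+b_j}{1-z+a_j}\Big)^2.$$

For $j\ge J$ we have $4a_j\le b_j\le a_{j-1}/4$. For $i\ge J$ put

$$A_i(z)=\frac{G_J(z)}{G_J(0)}\prod_{j=J+1}^i\Big[1+z^{N_{j-1}}\big(G_j(z)-1\big)\Big].\tag{12}$$

Then $A_i(0)=1$, and $A_{i+1}$ agrees with $A_i$ in all degrees below $N_i$. So the $A_i$ converge coefficientwise to a power series $A_\infty$. Each factor weakens the regularization, but only after a delay that lets the previous stage converge. The next lemma shows that these delays preserve stability.

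**Lemma 2.** *Let $i\ge J$, $a=a_i$ and $r=\sqrt{1+a}$. On the disc $|z|\le r$,*

$$|A_i(z)|\le2a^{-2},\qquad \operatorname{Re}\big[(1-z/r^2)A_i(z)\big]\ge a^2/C.$$

*Proof.* Put $u=1-z$, so that $\operatorname{Re}u\ge-a/2$ and $|u|\le3$. For $t\ge a$, the modulus $|u+t|$ increases with $t$ and satisfies

$$|u+t|\ge\max\{|u|,t/2\}\ge(|u|+t)/3.$$

It follows that $1\le|G_j|\le(2b_j/a_j)^2\le(a_{j-1}/a_j)^2$ for $J\le j\le i$.

The $j$th bracket in (12) equals $G_j(1+E_j)$, where

$$E_j=(z^D-1)(1-1/G_j),\qquad D=N_{j-1}\le j^3/a_{j-1}.$$

Since $r^D\le e^{a_jD/2}\le2$, we have $|z^D-1|\le3\min\{1,D|u|\}$. Also $|1-1/G_j|\le2b_j/|u+b_j|$. Therefore

$$|E_j|\le18\min\{1,D|u|\}\frac{b_j}{|u|+b_j}\le18j^{-6}.\tag{13}$$

Thus $\sum_j|E_j|\le1/10$, and $1/C\le|A_i|\le2a^{-2}$. The function

$$P=(1-z/r^2)A_i=\frac{(u+a)A_i}{1+a}$$

consequently satisfies $|P|\ge a/C$. It remains to prove that $\cos\arg P\ge a/8$.

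By conjugation we may assume $\omega=\operatorname{Im}u\ge0$. Define a measure on $[a,\infty)$ by $d\nu=\omega|u+t|^{-2}dt$, so that $\arg(u+t)=\nu([t,\infty))$. Let $X=\bigcup_{j=J}^i[a_j,b_j]$ and $Y=[a,\infty)\setminus X$. Then

$$\vartheta:=\arg(u+a)=\nu(X)+\nu(Y),\qquad \cos\vartheta\ge a/8.$$

Since $\arg G_j=-2\nu([a_j,b_j])$, we have

$$\arg P=\nu(Y)-\nu(X)+\epsilon,\qquad|\epsilon|\le2\sum_j|E_j|.\tag{14}$$

If $\vartheta\le\pi/4$, then $|\arg P|\le\pi/4+1/5<\pi/3$, as required.

Suppose instead that $\vartheta>\pi/4$. Then $\omega\le|u|\le|u+a|\le2\omega$. Put $\chi(t)=\omega t/(\omega+t)^2$. Let $t$ be one of the points $b_j$, $a_{j-1}$ with $J<j\le i$. Each of the intervals $(t/2,t)$ and $(t,2t)$ has measure at least $\chi(t)/8$. One of them lies in $X$ and the other in $Y$, and all these intervals are disjoint. Hence

$$\min\{\nu(X),\nu(Y)\}\ge\frac18\sum_{j=J+1}^i\big(\chi(b_j)+\chi(a_{j-1})\big).$$

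If $\omega\le a_{j-1}/j^4$, then (13) gives

$$\frac{|E_j|}{\chi(b_j)}\le36D(\omega+b_j)\le\frac{72}j.$$

If $\omega>a_{j-1}/j^4$, it gives

$$\frac{|E_j|}{\chi(a_{j-1})}\le36\frac{b_j}{a_{j-1}}\Big(1+\frac{a_{j-1}}\omega\Big)^2\le\frac{144}j.$$

Both bounds are below $1/8$, so $|\epsilon|\le2\min\{\nu(X),\nu(Y)\}$. By (14), $|\arg P|\le\nu(X)+\nu(Y)=\vartheta$, which finishes the proof. ∎

**Theorem 2.** *The constant-coefficient method defined by $A_\infty$ satisfies*

$$\min_{k\le N}W_k\le\frac{\exp\big(C\sqrt{\ln N}\,\ln\ln N\big)}{N^2}\qquad\text{for all }N\ge3.$$

*In particular, uniformly over all dimensions and all $f\in\mathcal F_L^{1,1}$,*

$$\min_{k\le N}f(x_k)-f^\star\le LR^2N^{-2+o(1)}.$$

*Proof.* For $k<N_i$, the iterates coincide with those of the method defined by $A_i$. By (12), $A_i(1)\ge2$ and

$$A_i(1)=\frac1{G_J(0)}\prod_{j=J}^i\Big(\frac{b_j}{a_j}\Big)^2\ge\frac1{Ca_i^2(i!)^{18}}.$$

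For $r=\sqrt{1+a_i}$ we have $r-1\ge\ln r\ge a_i/3$, and the poles $1+a_j$ of $A_i$ lie outside the disc of radius $r$. Lemmas 1 and 2 give

$$W_k\le Ca_i^2(i!)^{18}+Ca_i^{-14}e^{-2a_ik/3},\qquad k<N_i.$$

Consequently,

$$W_k\le Ca_i^2(i!)^{18}\qquad\text{whenever}\quad 30i^2/a_i\le k<N_i.\tag{15}$$

Given $N\ge N_J$, choose $i$ with $N_i\le N<N_{i+1}$. Then $i\le\sqrt{\ln N}$ and

$$a_i=e^{2i+1}a_{i+1}\le e^{2i+1}(i+1)^3/N.$$

Applying (15) with $k=N_i-1$ proves the bound. The finitely many smaller $N$ are covered by enlarging $C$. ∎

The exponent $2$ is optimal by [1]. The accurate indices do not depend on $f$, so function values are not needed to find them. They are also plentiful: by (15) they include a fraction $1-\mathcal O(1/i)$ of the first $N_i$ indices. Theorem 1 therefore becomes false if $\limsup$ is replaced by $\liminf$.

The method has unbounded memory and an enormous constant. It establishes what is possible with constant coefficients and is not intended for computation.

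## 5 Global analysis of momentum methods with periodic parameters

For momentum methods, a sharp lower bound holds at every horizon and for every period. Define

$$w_0=2,\qquad w_j=1+\sqrt{1+w_{j-1}^2},\qquad\Omega_p=\sum_{j<p}w_j.$$

The numbers $w_j/2$ form Nesterov's sequence [2]. Since $w_j^2-w_{j-1}^2=2w_j$, we have

$$w_j^2=2\Omega_{j+1}.\tag{16}$$

The final output may be any convex combination $\bar y$ of $y_0,\dots,y_N$ with weights independent of $f$. This includes the last iterate and the Cesàro average. We write $W(\bar y)$ for its worst-case error, defined like $W_k$.

**Theorem 3.** *For every $N\ge1$, every momentum method of period $p$ and every such $\bar y$,*

$$W(\bar y)\ge\frac1{4\lceil N/p\rceil\,\Omega_p+2}.$$

The test function below uses orthogonal gradients, as in Drori's lower bound [11], together with a small tilt that penalizes overshooting.

*Proof.* Write $\bar y=x_0-\sum_j\bar c_jg_j$, with $\bar c_j=0$ for $j\ge N$. For $k>j+p$ we have $c_{k,j+p}=c_{k-p,j}\le c_{k,j}$, so $0\le\bar c_{j+p}\le\bar c_j$. Put

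$$S=\sum_j\bar c_j,\qquad S_p=\sum_{j<p}\bar c_j,\qquad m=\lceil N/p\rceil.$$

Then $S\le mS_p$.

Suppose first that $S_p\le\Omega_p$. Take $K=[-\eta,\eta]$ with $\eta=1/(2S+1)$, and $x_0=1$. Then

$$f_K(\bar y)\ge\eta(1-\eta S)-\frac{\eta^2}2=\frac1{4S+2}\ge\frac1{4m\Omega_p+2}.$$

Now suppose that $S_p>\Omega_p$. Set $s_p=0$ and, for $j=p-1,\dots,0$,

$$\gamma_j=\frac{1+s_{j+1}}{w_j-1},\qquad s_j=s_{j+1}+\gamma_j,$$

so that $w_j\gamma_j=1+s_j$. Choose orthogonal vectors $v_0,\dots,v_{p-1}$ with $\|v_j\|^2=\gamma_j$, and put

$$x_0=\sum_j\frac{s_j}{\gamma_j}v_j,\qquad d=\sum_j\frac{v_j}{\gamma_j},\qquad\Gamma=\|d\|^2=\sum_j\frac1{\gamma_j},\qquad B=\langle d,x_0\rangle>0.$$

Then $B+\Gamma=\sum_j(1+s_j)/\gamma_j=\Omega_p$. By (16),

$$\sum_jw_j^2\gamma_j=2\sum_jw_js_j=2\sum_jw_j^2\gamma_j-2\Omega_p,$$

so this sum equals $2\Omega_p$. It follows that $\|x_0\|^2=\sum_j(w_j\gamma_j-1)^2/\gamma_j=\Gamma$.

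Let $\Delta=\operatorname{conv}\{0,v_0,\dots,v_{p-1}\}$, and let $e=d/\Gamma$, which lies in $\Delta$. For $0<\eta\le1$, take $K=\Delta-\eta e$. Then $0\in K$ and

$$g_k=u_k-\eta e,\qquad\text{where}\quad u_k=\Pi_\Delta(x_k+\eta e).$$

We claim that $u_k\in\operatorname{conv}\{v_0,\dots,v_k\}$ for $k<p$. By induction,

$$x_k+\eta e\in x_0+te+\operatorname{span}\{v_0,\dots,v_{k-1}\},\qquad t=\eta\Big(1+\sum_jh_{k,j}\Big)\ge0.$$

Let $u$ be the projection of this point onto $\operatorname{conv}\{v_0,\dots,v_k\}$, and put $\rho=x_k+\eta e-u$. Then $\langle u,\rho\rangle\ge\langle v_i,\rho\rangle$ for $i\le k$. In particular,

$$\langle u,\rho\rangle\ge\langle v_k,\rho\rangle\ge s_k+t/\Gamma-\gamma_k=s_{k+1}+t/\Gamma\ge0.$$

For $i>k$ we have $\langle v_i,\rho\rangle=s_i+t/\Gamma\le s_{k+1}+t/\Gamma$. So $\langle v-u,\rho\rangle\le0$ at every vertex $v$ of $\Delta$. Hence $u=u_k$, which proves the claim.

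It follows that $\langle d,u_j\rangle=1$ for $j<p$. Also $\langle d,u_j\rangle\ge0$ for all $j$, and $\langle d,e\rangle=1$. Thus $\langle d,\bar y\rangle\le B-S_p+\eta S$. Taking $g=-\eta e$ in (3) gives

$$f_K(\bar y)\ge\frac{\eta(S_p-B)-\eta^2(S+\frac12)}\Gamma.$$

Choose $\eta=(S_p-B)/(2S+1)\in(0,1)$ and divide by $R^2=\Gamma=\Omega_p-B$. We obtain

$$W(\bar y)\ge\Big(\frac{S_p-B}{\Omega_p-B}\Big)^2\frac1{4S+2}\ge\frac{S_p/\Omega_p}{4mS_p+2}\ge\frac1{4m\Omega_p+2}.\qquad∎$$

For $p=1$ the bound is $1/(8N+2)$. It applies to both constant-parameter methods of [5], with any averaging and with parameters chosen for the given $N$.

### 5.1 Convergence analysis of a matching method

The bound is attained asymptotically by restarting the optimized gradient recursion of Kim and Fessler [10] from its auxiliary sequence. Start with $z_0=y_0=x_0$ and, for $j=k\bmod p$, set

$$x_k=\frac{\Omega_jy_k+w_jz_k}{\Omega_{j+1}},\qquad y_{k+1}=x_k-\alpha g_k,\qquad z_{k+1}=z_k-\alpha w_jg_k.\tag{17}$$

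This method has period $p$. Since $w_j\ge1$, induction shows that the weight of each gradient in $x_k$ lies between its weights in $y_k$ and $z_k$, the latter being the larger. Its weight in $y_{k+1}$ is at least its weight in $x_k$. Hence (17) is a momentum method.

**Theorem 4.** *Fix $p$. For $N\ge p$, let $m=\lfloor N/p\rfloor$, $b=\lceil m^{9/10}\rceil$ and $\delta=m^{-1/10}$. Run (17) with $\alpha=1/((1+\delta)L)$, and let $\bar y$ be the mean of the last $b$ of the points $y_p,y_{2p},\dots,y_{mp}$. Then*

$$W(\bar y)\le(1+o(1))\frac p{4\Omega_pN}\qquad\text{as }N\to\infty.$$

*Proof.* Scale so that $\alpha=1$ and $L=1/(1+\delta)$. Then $y_{k+1}=x_k^+$. For any $u$ with $\varphi(u)<\infty$, relations (5), (16) and (17) give

$$\Omega_{j+1}\varphi(y_{k+1})-\Omega_j\varphi(y_k)-w_j\varphi(u)\le w_j\langle g_k,z_k-u\rangle-\tfrac12w_j^2\|g_k\|^2=\tfrac12\|z_k-u\|^2-\tfrac12\|z_{k+1}-u\|^2,\tag{18}$$

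where the term with $\Omega_0=0$ is omitted. Put $Y_i=y_{ip}$ and $Z_i=z_{ip}$. Summing over one period yields

$$\Omega_p\big(\varphi(Y_{i+1})-\varphi(u)\big)\le\tfrac12\|Z_i-u\|^2-\tfrac12\|Z_{i+1}-u\|^2.\tag{19}$$

For $u=x^\star$, inequality (4) allows us to add $\delta w_j\|g_k\|^2/2$ to the left side of (18). Summation then shows that

$$\|z_k-x^\star\|\le R,\qquad\sum_kw_{k\bmod p}\|g_k\|^2\le R^2/\delta.$$

A gradient step of size at most $1/L$ does not increase the distance to $x^\star$, so $\|y_k-x^\star\|\le R$ by induction. Furthermore, $Y_i-Z_i$ is a combination of the gradients of the preceding period with coefficients in $[0,w_j]$. By the Cauchy–Schwarz inequality,

$$\sum_i\|Z_i-Y_i\|^2\le\Omega_pR^2/\delta.\tag{20}$$

We now use moving comparison points, an idea of Zamani and Glineur [19]. Define $\theta_{m-1},\dots,\theta_0$ and $\Theta_i=\theta_i+\dots+\theta_{m-1}$ as follows. For $i\ge m-b$ let $\theta_i=b^{-1/2}$. For smaller $i$ let $\theta_i>0$ solve $\theta_i\Theta_i=1$. Then

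$$0\le\theta_i-\theta_{i-1}\le\theta_i^3\le b^{-3/2}.$$

For $i<m-b$ we also have $\Theta_i^2-\Theta_{i+1}^2=2-\theta_i^2\ge2-1/b$. Hence

$$\theta_0^2=\Theta_0^{-2}\le\frac{1+o(1)}{2m}.$$

Set $u_0=x^\star$ and $\theta_iu_i=\theta_{i-1}u_{i-1}+(\theta_i-\theta_{i-1})Y_i$. Multiply (19), with $u=u_i$, by $\theta_i^2$, and sum over $0\le i<m$.

On the left side, convexity gives

$$\theta_i(\varphi(u_i)-f^\star)\le\sum_{l=1}^i(\theta_l-\theta_{l-1})(\varphi(Y_l)-f^\star).$$

After this substitution, the coefficient of $\Omega_p(\varphi(Y_l)-f^\star)$ is $\theta_{l-1}\Theta_{l-1}-\theta_l\Theta_l$, with $\theta_m\Theta_m=0$. It equals $1/b$ for $l>m-b$ and zero otherwise. By (5) and convexity, the left side is at least $\Omega_p(f(\bar y)-f^\star)$.

On the right side, the vectors $\theta_i(Z_i-u_i)$ and $\theta_{i-1}(Z_i-u_{i-1})$ have norms at most $2Rb^{-1/2}$, and they differ by $(\theta_i-\theta_{i-1})(Z_i-Y_i)$. Their squared norms therefore differ by at most $4Rb^{-2}\|Z_i-Y_i\|$. Using (20), we conclude that

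$$\Omega_p(f(\bar y)-f^\star)\le\tfrac12\theta_0^2R^2+2R^2b^{-2}\sqrt{m\Omega_p/\delta}\le(1+o(1))\frac{R^2}{4m},$$

since the second term is $\mathcal O(R^2m^{-5/4})$. As $L\to1$ and $m\sim N/p$, the theorem follows. ∎

Theorems 3 and 4 together determine the optimal asymptotic constant for each period:

| Period $p$ | $1$ | $2$ | $3$ | large |
|---|---|---|---|---|
| $p/(4\Omega_p)$ | $0.125$ | $\approx0.0955$ | $\approx0.0779$ | $\sim1/(2p)$ |

In particular, a periodic momentum method can reach error $\mathcal O(LR^2/N^2)$ only if its period is at least proportional to $N$.

## 6 Conclusions

For smooth convex optimization, the power of constant coefficients depends on the guarantee required. If every late iterate must be accurate, gradient descent is optimal, including its constant. If the best iterate suffices, constant coefficients attain the optimal exponent $2$. For momentum methods, a period of length $p$ improves on gradient descent by exactly the asymptotic factor $\Omega_p/(2p)$.

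Three questions remain open here: the smallest possible subpolynomial factor in Theorem 2, whether the last iterate can attain the constant in Theorem 4 when $p\ge2$, and what periodic methods can achieve without the sign conditions of Definition 1.
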